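\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CI}{\mathsf{Intersect}}
\newcommand{\CM}{\mathsf{Member}}
\newcommand{\Bx}{\mathsf{Box}}
\newcommand{\sfat}{\mathsf{sfat}}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entanglement can replace almost all communication}
\author{Claude}
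\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Quek and Smolin bounded the complexity of online learning a class of quantum states in two ways: by the Holevo information of the class, and by its one-way communication complexity, which is in turn bounded by the cost of learning it privately. How far apart can these bounds be? In the language of communication, how much can shared entanglement save? We show that the gap can be almost as large as the input.

For every $\varepsilon>0$ we give an explicit \emph{total} Boolean function on $N$-bit inputs with the following properties. Two players who share entanglement can compute it by sending $O(\log^2N)$ classical bits simultaneously to a referee. Without entanglement they need $N^{1-\varepsilon}$ \emph{qubits}, even with shared randomness and unlimited interaction. In the one-way model we obtain $O(\log N)$ bits versus $N^{1-\varepsilon}$ qubits. The function asks whether two small cosets in a matrix group intersect, and the main ingredient of the lower bound is a higher-order mixing theorem for special linear groups in characteristic two.

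As applications, we obtain a class of at most $2^N$ quantum states with Holevo information $O(\log N)$ that needs $N^{1-\varepsilon}$ examples to learn with pure differential privacy. We also obtain an extractor that withstands $N^{1-\varepsilon}$ qubits of storage, yet is broken by quantum side information that reduces the min-entropy of the source by only $O(\log N)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A quantum state on $m$ qubits has exponentially many parameters, but for many purposes it behaves like an $O(m)$-bit object. For instance, its measurement statistics can be learned from $O(m)$ examples~\cite{Aar07}, or online with $O(m)$ mistakes~\cite{ACHKN18}. Arunachalam, Quek and Smolin~\cite{AQS21} showed that for online learning the number of qubits is not the relevant quantity. The sequential fat-shattering dimension $\sfat$, which controls the number of mistakes, is already bounded by the \emph{Holevo information} of the class of states, however large the Hilbert space. They also proved a second chain of bounds. At constant accuracy and privacy, their results read
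\begin{align}
\sfat&\lesssim\text{Holevo information},\label{eq:chain1}\\
\sfat&\lesssim\text{one-way quantum communication}\lesssim\text{examples for pure private learning}.\label{eq:chain2}
\end{align}
One might hope that small Holevo information also gives a substantial saving on the right of~\eqref{eq:chain2}. It does give short messages when the players share entanglement, because the sender can then prepare the state remotely. So comparing~\eqref{eq:chain1} with~\eqref{eq:chain2} leads to a basic question:
\begin{center}
\emph{How much communication can shared entanglement save in computing a Boolean function?}
\end{center}

\subsection{Background: models of interest}

\noindent\textbf{Communication without entanglement.} Alice and Bob hold $N$-bit inputs and wish to compute a Boolean function of them. The strongest unentangled model lets them share random bits and exchange qubits over any number of rounds. Every function can be computed with $N$ bits.

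\vspace{1mm}
\noindent\textbf{Communication with entanglement.} The weakest standard entangled model is classical \emph{simultaneous message passing}. Each player measures half of a shared state and sends one classical message to a referee, who answers. Shi and Zhu~\cite{SZ08} showed that an entangled protocol of cost $c$ for a Boolean function can be simulated with $2^{O(c)}$ classical bits. The largest conceivable gap is therefore $\Theta(\log N)$ versus $N$.

\vspace{1mm}
\noindent\textbf{Private learning.} A learner sees labelled examples from an unknown distribution and must output an accurate hypothesis, whose distribution barely depends on any one example. Every finite class $\Cc$ can be learned with pure differential privacy from $O(\log|\Cc|)$ examples~\cite{KLNRS11}. This generic bound is the counterpart of sending the whole input.

\subsection{Overview of main results}

We show that entanglement can save nearly everything. This happens for a total function, and between the weakest entangled model and the strongest unentangled one.

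\begin{result}\label{res:main}
For every $\varepsilon>0$ there is an explicit family of total Boolean functions on $N$-bit inputs such that:
\begin{enumerate}
\item with $O(N)$ shared EPR pairs, $O(\log^2N)$ classical bits sent simultaneously suffice;
\item without entanglement, every interactive quantum protocol with shared randomness communicates at least $N^{1-\varepsilon}$ qubits.
\end{enumerate}
A different choice of parameters gives $\mathrm{polylog}\,N$ bits versus $N^{1-O(1/\log\log N)}$ qubits.
\end{result}

The function is simple to state. Each player holds a coset of a small elementary abelian $2$-subgroup of $\SL_M(\F_{2^n})$, and they must decide whether the two cosets intersect. The entangled protocol has one-sided error, and all three parties run in polynomial time. Since EPR pairs can be distributed by sending qubits, the lower bound also shows that $\Omega(N^{1-\varepsilon})$ of them are needed by any protocol with polylogarithmic communication.

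When Bob holds a single group element, the entangled cost drops to the smallest possible order.

\begin{result}\label{res:oneway}
For every $\varepsilon>0$ there is an explicit family of total Boolean functions on inputs of at most $N$ bits that can be computed with $O(\log N)$ bits of one-way communication given entanglement, but need $N^{1-\varepsilon}$ qubits of one-way communication without it.
\end{result}

The implied constants in both results depend on $\varepsilon$.

\subsection{Proof techniques and further contributions}

The proof has four steps.

\paragraph{1. Entanglement makes a hash function affine.} With every group element $g$ we associate a $\pm1$-valued observable $T_g$. On a maximally entangled state these behave like a shared random hash of $g$. On each of our cosets, however, the observables commute and their outcomes form an affine function. A player can thus report the hash of \emph{every} element of a coset with logarithmically many bits.

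\paragraph{2. Higher-order mixing.} The lower bound starts by showing that no classical function behaves in this way. Every bounded mean-zero function on the group looks random, up to order $k$, on a typical coset of a conjugate of a certain abelian subgroup (Theorem~\ref{thm:mixing}). The error is $2^{-\Omega(n/2^k)}$, which is exponentially small in almost the whole input length. For $k=2$ we prove this by restricting to a Heisenberg subgroup, where characteristic two forces cancellation. For larger $k$ we build a tower of special linear groups in which the case $k=2$ lowers the order by one at each level.

\paragraph{3. Mixing implies security against quantum storage.} We list polynomially many elements of a random coset so that the predecessors of each element split into just $k$ intervals, each of which ignores one of its $k$ random factors. A product of matrices over all predecessors is then a product of only $k$ matrices to which Step~2 applies. This gives a matrix Chernoff bound in dimension $2^{\Omega(n/(k2^k))}$. Hence a memory of $o(n/(k2^k))$ qubits is nearly independent of a random listed element.

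\paragraph{4. From storage to interaction.} Without entanglement, the view of each player lies in a space of dimension at most $2^c$ after $c$ qubits have been sent. Step~3 thus applies after every message. A cut-and-paste argument then shows that a planted common element goes unnoticed.

\paragraph{Comparison to prior work.} The closest result is due to Anselm, Kundu, Lalonde and Nayak~\cite{AKLN26}, who proved an exponential separation between entanglement-assisted and unassisted \emph{one-way} quantum communication. Using subgroup membership for such a separation is their idea. That problem was studied in communication complexity in~\cite{ALRT11}, building on~\cite{Wat00}. Our lower bound is nearly linear and holds for interactive protocols. Separations for relations appear in~\cite{GKRW06,HLM25}.

Even against \emph{classical} one-way protocols, we know of no earlier Boolean function, total or partial, that combines a polylogarithmic one-message protocol with a nearly linear lower bound. The separations for partial functions in~\cite{GKKRW08,KR11,Gav20} reach about $\sqrt N$. For total functions, Gavinsky gave an exponential quantum--classical separation with two messages~\cite{Gav26a}, strengthened by Le Gall~\cite{LG26}, and a one-message separation of $O(\sqrt N)$ versus $\Omega(N)$~\cite{Gav26b}. Maximal one-way gaps are known for search problems~\cite{ADGG26}. Most of these protocols use no prior entanglement, so our results do not subsume them.

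Several tools are borrowed. The protocol is a strategy for a linear-system game in the spirit of Mermin~\cite{Mer90}. Step~2 uses the Cauchy--Schwarz argument of Babai, Nisan and Szegedy~\cite{BNS92} and the symmetry argument from the inverse theory of the $U^3$ norm~\cite{GT08,Sam07}. It is inspired by mixing in quasirandom groups~\cite{Gow08,GV19} and by degree lowering~\cite{Pel19}. The use of a multi-matrix Golden--Thompson inequality for dependent samples follows~\cite{GLSS18}. The cut-and-paste argument is that of Jain, Radhakrishnan and Sen~\cite{JRS03}.

\subsection{Further applications}

\textbf{\emph{1}. Holevo information hardly helps private learning.} We give a class of at most $2^N$ states, and a set of measurements, with Holevo information $O(\log N)$ and online mistake bound $O(\log N)$, for which pure private $\PAC$ learning needs $N^{1-\varepsilon}$ examples. The generic private learner is nearly optimal for this class, and the right-hand sides of~\eqref{eq:chain1} and~\eqref{eq:chain2} are nearly as far apart as possible.

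\textbf{\emph{2}. Bounded storage versus min-entropy.} Gavinsky et al.~\cite{GKKRW08} gave an extractor that tolerates about $\sqrt N$ bits of classical leakage and fails against $O(\log N)$ qubits. We give one that tolerates $N^{1-\varepsilon}$ bits or \emph{qubits} of storage, and fails against high-dimensional side information that costs only $O(\log N)$ bits of min-entropy.

\paragraph{Open questions.}
\begin{enumerate}
\item We do not reach the exact extreme. Is there a function with a gap of $O(\log N)$ versus $\Omega(N)$?
\item Can a single polylogarithmic quantum message, without entanglement, compute a Boolean function whose classical one-way complexity is $N^{1-\varepsilon}$?
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.} We write $\log$ for the binary logarithm and $[r]=\{1,\dots,r\}$. Expectations over finite sets are uniform. For a matrix, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms. For a function, $\|f\|_2^2=\E|f|^2$. Throughout, $q=2^n$, $K=\F_q$, and $\chi:K\to\{\pm1\}$ is a nontrivial additive character.

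\subsection{Models and problems of interest}

All protocols have error at most $1/3$ on every input. We write $Q(f)$ for the least number of qubits exchanged by an interactive protocol for $f$ with shared randomness and no entanglement, in which Bob outputs the answer. We write $Q^{\to}(f)$ for the one-way version. A learner is \emph{purely private} if changing one example changes the probability of any event by a factor of at most $e$.

Our construction has two parameters, $n$ and $k$. We always assume that $n$ exceeds a suitable absolute constant and that $2\le k\le\frac12\log n$. Set
\begin{equation}\label{eq:params}
r=\lceil n^{6/k}\rceil,\qquad R=kr,\qquad D=r^k,\qquad M=2\cdot8^{k-1},\qquad \kappa=\frac{n}{40k2^k},
\end{equation}
and let $G=\SL_M(K)$. Note that $n^6\le D\le n^7$.

\begin{definition}[Coset problems]
A \emph{coset description} is a tuple $(u,g_1,\dots,g_R)$ of $M\times M$ matrices over $K$. It has $N=(R+1)M^2n$ bits. It is \emph{valid} if all its matrices lie in $G$, the $g_i$ commute, and $g_i^2=I$ for all $i$. A valid description represents the set
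\[
\{g^au:a\in\F_2^R\},\qquad\text{where } g^a=g_1^{a_1}\cdots g_R^{a_R}.
\]
An invalid description represents the empty set.

In $\CI$, each player holds a description, and the answer is $1$ if and only if the two sets intersect. In $\CM$, Alice holds a description, Bob holds a matrix, and the answer is $1$ if and only if his matrix lies in her set.
\end{definition}

Both functions are total. Validity can be checked locally, so protocols need only treat valid inputs.

\subsection{Other tools of interest}

\begin{fact}[\cite{BNS92}]\label{fact:bns}
Let $w,h_1,\dots,h_k$ be independent random variables and let $P(w,h_1,\dots,h_k)$ be real. Let $C_1,\dots,C_k$ be complex functions of the same variables such that $|C_j|\le1$ and $C_j$ does not depend on $h_j$. Then
\[
\big|\E[P\,C_1\cdots C_k]\big|^{2^k}\le\E\prod_{e\in\{0,1\}^k}P(w,h_1^{e_1},\dots,h_k^{e_k}),
\]
where $h_j^0,h_j^1$ are independent copies of $h_j$.
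\end{fact}

\begin{fact}[{\cite[Corollary 3.3]{SBT17}}]\label{fact:gt}
Let $t$ have density $\frac\pi2(\cosh\pi t+1)^{-1}$ on $\mathbb R$. For Hermitian matrices $H_1,\dots,H_D$,
\[
\ln\big\|e^{H_1+\dots+H_D}\big\|_2\le\E_t\ln\big\|e^{(1+it)H_1}\cdots e^{(1+it)H_D}\big\|_2.
\]
\end{fact}

The last fact combines Uhlmann's theorem with the Fuchs--van de Graaf inequality.

\begin{fact}\label{fact:uhlmann}
If two bipartite pure states $\Psi,\Psi'$ have reduced states $\rho,\rho'$ on one side, then some unitary $U$ on the other side satisfies $\|\Psi'-U\Psi\|\le\|\rho-\rho'\|_1^{1/2}$.
\end{fact}

\section{Entanglement implies short messages}\label{sec:upper}

Let $G$ act on a finite set $\Omega$. For $g\in G$ define an operator on $\mathbb C^{\{0,1\}\times\Omega}$ by
\[
T_g\ket{1,p}=\ket{0,gp},\qquad T_g\ket{0,p}=\ket{1,g^{-1}p}.
\]
It is a real symmetric involution, and
\begin{equation}\label{eq:heap}
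T_gT_{g'}T_{g''}=T_{g(g')^{-1}g''},\qquad \frac{\Tr(T_gT_{g'})}{2|\Omega|}=\Pr_{p\in\Omega}[gp=g'p].
\end{equation}

\begin{lemma}\label{lem:affine}
For a valid description, the operators $T_{g^au}$ commute. On each joint eigenspace their eigenvalues are $(-1)^{\alpha(a)}$ for an affine function $\alpha:\F_2^R\to\F_2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:heap}, $T_{g^au}T_{g^bu}T_{g^cu}=T_{g^{a+b+c}u}$. Taking $c=a$ shows that the operators commute. On a joint eigenspace the identity says that $\alpha(a)+\alpha(b)+\alpha(c)=\alpha(a+b+c)$.
\end{proof}

\begin{theorem}\label{thm:smp}
$\CI$ has a simultaneous protocol with one-sided error that uses $O(R^2)$ classical bits and $O(RMn)$ EPR pairs.
\end{theorem}

\begin{proof}
Take $\Omega=K^M$, so that each $T_g$ acts on $Mn+1$ qubits, and let the players share that many EPR pairs. Each player jointly measures the operators of his or her coset. By Lemma~\ref{lem:affine} they obtain affine functions $\alpha$ and $\beta$, which they send using $R+1$ bits each. They repeat this $5R+4$ times on fresh pairs. The referee accepts if some $(a,b)$ satisfies $\alpha(a)=\beta(b)$ in every repetition.

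Let $g$ be the element of Alice's coset indexed by $a$, and $g'$ the element of Bob's indexed by $b$. The expectation of $T_g\otimes T_{g'}$ in the maximally entangled state is the normalized trace in~\eqref{eq:heap}. If $g=g'$ it equals $1$, so the referee always accepts intersecting cosets. If $g\ne g'$ it is at most $1/q$, so $\alpha(a)=\beta(b)$ with probability at most $3/4$. Disjoint cosets are therefore accepted with probability at most $4^R(3/4)^{5R+4}<1/3$.
\end{proof}

This protocol is efficient. Each player measures $R+1$ operators, each built from controlled invertible $\F_2$-linear maps, and the referee solves a linear system.

For the one-way problem we take $\Omega=G$, acting by left multiplication. Put $E_g=(I+T_g)/2$, and let $\sigma$ be the maximally mixed state.

\begin{lemma}\label{lem:states}
For each valid coset $C$, let $\Pi_C$ project onto the common $+1$ eigenspace of $\{T_g:g\in C\}$, and let $\rho_C=\Pi_C/\Tr\,\Pi_C$. Then $\Tr(\Pi_C\sigma)\ge2^{-R-1}$, so $\rho_C\preceq2^{R+1}\sigma$. Moreover, $\Tr(E_g\rho_C)$ equals $1$ for $g\in C$ and $1/2$ for $g\in G\setminus C$.
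\end{lemma}

\begin{proof}
The operators generate the group $\Gamma=\{T_g,\,T_gT_u:g\in C\}$ of order $2|C|\le2^{R+1}$, and $\Pi_C$ is the average of its elements. All of them except the identity are traceless, so $\Tr(\Pi_C\sigma)=1/|\Gamma|$. If $g\in C$ then $T_g\Pi_C=\Pi_C$. If $g\notin C$ then $T_g\gamma$ is traceless for all $\gamma\in\Gamma$, by~\eqref{eq:heap}.
\end{proof}

\begin{corollary}\label{cor:oneway}
$\CM$ has an entanglement-assisted one-way protocol with $O(R)$ classical bits.
\end{corollary}

\begin{proof}
The players share $2^{R+5}$ maximally entangled states, and Alice measures $\{\Pi_C,I-\Pi_C\}$ on each. The outcome $\Pi_C$ leaves Bob with $\rho_C$. It occurs at least $16$ times in expectation, hence at least twice with probability above $11/12$. Alice names two such copies, and Bob accepts if $E_g$ accepts on both. The error is at most $1/12+1/4$.
\end{proof}

\section{Higher-order mixing in special linear groups}\label{sec:mixing}

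We first define a tower of subgroups of $G$. For $\lambda\in K$ let $\tau_\lambda=\left(\begin{smallmatrix}1&\lambda\\0&1\end{smallmatrix}\right)$. Put
\[
V_1=K^2,\qquad V_{j+1}=(V_j\otimes K^2)\oplus K^{6\dim V_j},
\]
so that $\dim V_j=2\cdot8^{j-1}$. Let $L_j=\SL(V_j)$, and embed $L_j$ in $L_{j+1}$ by $g\mapsto(g\otimes I)\oplus I$. This gives $L_1\le\dots\le L_k=G$. Define
\[
B_1=\{\tau_\lambda:\lambda\in K\}\le L_1,\qquad B_{j+1}=\{(I\otimes\tau_\lambda)\oplus I:\lambda\in K\}\le L_{j+1}.
\]
Then $B_i$ commutes with $L_j$ whenever $i>j$. In particular $A=B_1\cdots B_k$ is an elementary abelian $2$-group of order at most $q^k$. In this section we prove the following theorem.

\begin{theorem}\label{thm:mixing}
Let $x,y\in G$ and $h_1,\dots,h_k\in A$ be independent and uniform. Let $F:G\to[-1,1]$ have mean zero. Let $C_1,\dots,C_k$ be complex functions of $(x,y,h_1,\dots,h_k)$ such that $|C_j|\le1$ and $C_j$ does not depend on $h_j$. Then
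\[
\big|\E[F(xh_1\cdots h_ky)\,C_1\cdots C_k]\big|\le\eta:=2^{-n/2^{k+2}}.
\]
\end{theorem}

The proof has three parts. We treat one subgroup, then a commuting pair, and then climb the tower.

\subsection{Averaging over one subgroup}

In this subsection and the next, $w\ge1$, $m=16w$ and $L=\SL_m(K)$. We embed $\SL_{16}(K)$ in $L$ by $g\mapsto g\otimes I_w$. Let $J$ be the $16\times16$ matrix whose only nonzero entry is a $1$ in the top right corner, and let $Z=\{I+zJ\otimes I_w:z\in K\}$.

\begin{lemma}\label{lem:one}
For every $\Phi:L\to[-1,1]$,
\[
\E_{x,y\in L}\Big(\E_{z\in Z}\Phi(xzy)\Big)^2\le(\E\Phi)^2+\frac{37m^2}{\sqrt q}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a nontrivial irreducible unitary representation of $L$, with normalized character $\varphi$. For a subgroup $B$, let $P_B=\E_{b\in B}\pi(b)$ be the projector onto the $B$-invariant vectors, and let $\psi(B)=\E_{b\in B}\varphi(b)$ be its normalized trace.

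The left side of the lemma is the squared norm of the projection of $\Phi$ onto the functions left-invariant under $xZx^{-1}$, averaged over $x$. By Schur's lemma, the averaged projector acts on the $\pi$-isotypic component as the scalar $\psi(Z)$. It therefore suffices to show that $\psi(Z)\le37m^2/\sqrt q$.

Let $Z^+=\{I+J\otimes X:X\in K^{w\times w}\}$. The elements with $X$ invertible are all conjugate in $L$, since the determinant of a conjugating matrix can be corrected in an unused block. They make up all but a $1/q$ fraction of $Z$, and all but at most a $2/q$ fraction of $Z^+$. Thus $\psi(Z)\le\psi(Z^+)+6/q$. For $i\neq j$, let $U_{ij}$ be the group of elementary matrices with off-diagonal entry in position $(i,j)$. The group $Z^+$ contains one of these, say $U$, so $\psi(Z^+)\le\psi(U)$.

Let $W$ be the group generated by the $U_{ij}$ in one row, or in one column. Its nonidentity elements are transvections, and these are all conjugate in $L$. For $U_{ij}\le W$, the projector $P_{U_{ij}}-P_W$ thus has normalized trace at most $2/q$. Write $|\cdot|$ for the Frobenius norm divided by $\sqrt{\dim\pi}$. Any two off-diagonal positions are joined by at most three moves within a row or a column, so
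\[
|P_U-P_{U_{ij}}|\le6\sqrt{2/q}\le9/\sqrt q\qquad\text{for all }i\neq j.
\]
Hence $|\pi(g)P_U-P_U|\le18/\sqrt q$ for every elementary matrix $g$. By Gaussian elimination, each $g\in L$ is a product of at most $2m^2$ elementary matrices, so $|\pi(g)P_U-P_U|\le36m^2/\sqrt q$. Averaging over $g$ and using $\E_g\pi(g)=0$ gives $\psi(U)=|P_U|^2\le|P_U|\le36m^2/\sqrt q$.
\end{proof}

\subsection{Averaging over a commuting pair}

For $a=(\alpha,\beta)$ and $b=(\alpha',\beta')$ in $K^{14}\times K^{14}$, put
\[
\ip ab=\alpha\cdot\beta',\qquad\omega(a,b)=\ip ab+\ip ba.
\]
The form $\omega$ is symmetric and nondegenerate. The next lemma is where characteristic two is essential: no multiple of $\omega$ can cancel the asymmetry of $\ip\cdot\cdot$.

\begin{lemma}\label{lem:twist}
Let $f,f',f''$ be real functions on $K^{28}$ with $|f''|\le1$. For all $\lambda,\mu\in K$ with $\mu\ne0$,
\[
\Big|\E_{a,b}f(a)f'(b)f''(a+b)\,\chi\big(\mu\ip ab+\lambda\omega(a,b)\big)\Big|\le q^{-7/2}\|f\|_2\|f'\|_2.
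\]
\end{lemma}

\begin{proof}
Let $\gamma(a,b)=\mu\ip ab+\lambda\omega(a,b)$. Then $\gamma(a,b)+\gamma(b,a)=\mu\omega(a,b)$. By two applications of Cauchy--Schwarz, the left side is at most $\Theta^{1/4}\|f\|_2\|f'\|_2$, where
\[
\Theta=\E_{x,s,t}f''(x)f''(x+s)f''(x+t)f''(x+s+t)\,\chi(\gamma(s,t)).
\]
Substitute $y=x+s$ and $p=s+t$. The four points become $x$, $y$, $y+p$ and $x+p$, and
\[
\gamma(s,t)=\gamma(x+y,\,x+y+p)=\gamma(x,x+p)+\gamma(y,y+p)+\mu\omega(x,y).
\]
For fixed $p$, the average therefore has the form $\E_{x,y}\phi(x)\phi(y)\chi(\mu\omega(x,y))$ with $|\phi|\le1$. The matrix $\chi(\mu\omega(x,y))$ is a Hadamard matrix of order $q^{28}$, so $\Theta\le q^{-14}$.
\end{proof}

Call a pair in $\SL_{16}(K)$ \emph{standard} if it is conjugate in $\SL_{16}(K)$ to $(g_1,h_1)$, where
\[
g_\lambda=(\tau_\lambda\otimes I_2)\oplus I_{12},\qquad h_\lambda=(I_2\otimes\tau_\lambda)\oplus I_{12}.
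\]
We use the following criterion. Suppose that $X^2=Y^2=0$ and $XY=YX$, and that $K^{16}$ has a basis consisting of $v,Xv,Yv,XYv$ and twelve vectors killed by both $X$ and $Y$. Then $(I+X,I+Y)$ is standard, since rescaling one of the twelve vectors gives the change of basis determinant one. In particular, $(g_\lambda,h_\mu)$ is standard whenever $\lambda\mu\ne0$.

\begin{lemma}\label{lem:two}
For every $\Phi:L\to[-1,1]$,
\[
\E_{x,y\in L}\ \E_{\lambda,\mu\in K}\Phi(xy)\,\Phi(xg_\lambda y)\,\Phi(xh_\mu y)\,\Phi(xg_\lambda h_\mu y)\le(\E\Phi)^2+\frac{40m^2}{\sqrt q}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda(g,h)=\E_{x,y}\Phi(xy)\Phi(xgy)\Phi(xhy)\Phi(xghy)$. This is invariant under simultaneous conjugation, so it takes a single value $\Lambda$ on all standard pairs. The left side of the lemma is at most $|\Lambda|+2/q$. We estimate $\Lambda$ using standard pairs inside a Heisenberg group.

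For $a=(\alpha,\beta)$ and $z\in K$ let
\[
[a,z]=\begin{pmatrix}1&\alpha^{\top}&z\\0&I_{14}&\beta\\0&0&1\end{pmatrix},\qquad\text{so that}\qquad[a,z][b,z']=[a+b,\ z+z'+\ip ab].
\]
The matrices $[0,z]$ form the subgroup $Z$. Let
\[
\Sigma=\{(a,b):\ip aa=\ip bb=\omega(a,b)=0\}.
\]

\emph{Most pairs above $\Sigma$ are standard.} Let $(a,b)\in\Sigma$ with $\ip ab\ne0$, and write $[a,z]=I+X$ and $[b,z']=I+Y$. Then $X^2=Y^2=0$ and $XY=YX=\ip abJ$. Let $v$ be the last coordinate vector. The vectors $Xv$ and $Yv$ have middle parts $\beta$ and $\beta'$, and $XYv$ is a nonzero multiple of the first coordinate vector. The $2\times2$ matrix of dot products of $\alpha,\alpha'$ with $\beta,\beta'$ is invertible. So the middle space $K^{14}$ is the direct sum of $\mathrm{span}(\beta,\beta')$ and $\{\alpha,\alpha'\}^\perp$, and the latter is killed by $X$ and $Y$. By the criterion, the pair is standard.

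Now let $(a,b)$ be uniform. The vectors $\alpha,\alpha'$ are linearly dependent with probability at most $2q^{-13}$. When they are independent, the four dot products are uniform in $K^4$. Hence
\[
\Pr[\Sigma]\ge q^{-3}/2,\qquad\Pr[\ip ab=0\mid\Sigma]\le4/q.
\]
Let $\Lambda'$ be the average of $\Lambda([a,z],[b,z'])$ over $(a,b)\in\Sigma$ and $z,z'\in K$. It follows that $|\Lambda-\Lambda'|\le8/q$.

\emph{Expanding along the center.} Fix $x,y$ and write $\Phi(x[a,z]y)=\sum_{\mu\in K}f_\mu(a)\chi(\mu z)$. The $f_\mu$ are real, $|f_\mu|\le1$, and $\sum_\mu\|f_\mu\|_2^2\le1$. Averaging over $z$ and $z'$ gives
\[
\Lambda'=\E_{x,y}\Phi(xy)\sum_{\mu\in K}\ \E_{(a,b)\in\Sigma}f_\mu(a)f_\mu(b)f_\mu(a+b)\,\chi(\mu\ip ab).
\]
The indicator of $\Sigma$ equals $\mathbf 1[\ip aa=0]\cdot\mathbf 1[\ip bb=0]\cdot\E_\lambda\chi(\lambda\omega(a,b))$. Absorb the first two factors into $f_\mu(a)$ and $f_\mu(b)$, and apply Lemma~\ref{lem:twist}. The terms with $\mu\ne0$ contribute at most
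\[
2q^3\cdot q^{-7/2}\sum_\mu\|f_\mu\|_2^2\le2/\sqrt q.
\]
The term $\mu=0$ contributes at most $\E_{(a,b)\in\Sigma}\E_{x,y}|f_0(a)f_0(b)|$. For fixed $a$ we have $f_0(a)=\E_{z\in Z}\Phi(x[a,0]zy)$, and $x[a,0]$ is uniform in $L$. By Cauchy--Schwarz and Lemma~\ref{lem:one}, this term is at most $(\E\Phi)^2+37m^2/\sqrt q$. Adding the errors proves the lemma.
\end{proof}

\subsection{Climbing the tower}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
For subgroups $H_1,\dots,H_j$ of $G$ that commute with one another, define
\[
\Bx(H_1,\dots,H_j)=\E_{x,y\in G}\ \E_{b_i^0,b_i^1\in H_i}\ \prod_{e\in\{0,1\}^j}F(xb_1^{e_1}\cdots b_j^{e_j}y).
\]
This is symmetric in the subgroups, and $\Bx(G)=(\E F)^2=0$.

\emph{Passing to a subgroup cannot decrease $\Bx$.} Let $H_1'\le H_1$. Fix all variables other than $b_1^0,b_1^1$, and put $\Phi(b)=\prod_{e_2,\dots,e_j}F(xbb_2^{e_2}\cdots b_j^{e_j}y)$. By Jensen's inequality,
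\[
\Big(\E_{b\in H_1}\Phi(b)\Big)^2\le\E_{b\in H_1}\Big(\E_{b'\in H_1'}\Phi(bb')\Big)^2.
\]
Since $xb$ is uniform, averaging gives $\Bx(H_1,H_2,\dots)\le\Bx(H_1',H_2,\dots)$.

\emph{Merging two subgroups.} Write $V_j=K^2\otimes K^w$ with $w=8^{j-1}$, and let $B_j'=\{\tau_\lambda\otimes I_w:\lambda\in K\}\le L_j$. Thus $B_1'=B_1$. We claim that for $j<k$,
\begin{equation}\label{eq:merge}
\Bx(B_j',B_{j+1},\dots,B_k)\le\Bx(L_{j+1},B_{j+2},\dots,B_k)+40M^2/\sqrt q.
\end{equation}
Identify $V_{j+1}$ with $((K^2\otimes K^2)\oplus K^{12})\otimes K^w$. Then $B_j'=\{g_\lambda\otimes I_w\}$ and $B_{j+1}=\{h_\mu\otimes I_w\}$, exactly as in Lemma~\ref{lem:two} with $L=L_{j+1}$.

On the left of~\eqref{eq:merge}, replace $x$ by $xx'$ and $y$ by $y'y$, where $x',y'$ are uniform in $L_{j+1}$. The element $y'$ commutes with $B_{j+2},\dots,B_k$. Fix $x$, $y$ and the variables from these later subgroups, and define
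\[
\Phi(l)=\prod_{e_{j+2},\dots,e_k}F\big(x\,l\,b_{j+2}^{e_{j+2}}\cdots b_k^{e_k}\,y\big),\qquad l\in L_{j+1}.
\]
The remaining average is $\E\prod_{e,e'}\Phi(x'b_j^eb_{j+1}^{e'}y')$. After absorbing $b_j^0b_{j+1}^0$ into $x'$, it is the left side of Lemma~\ref{lem:two}. The average of $(\E\Phi)^2$ over the fixed variables is $\Bx(L_{j+1},B_{j+2},\dots,B_k)$. This proves~\eqref{eq:merge}.

We now alternate between~\eqref{eq:merge} and passing from $L_{j+1}$ to its subgroup $B_{j+1}'$. This gives
\[
\Bx(A,\dots,A)\le\Bx(B_1,\dots,B_k)\le\Bx(G)+40kM^2/\sqrt q\le q^{-1/4},
\]
where the last step uses $M\le n^{3/2}$ and $q=2^n$. Fact~\ref{fact:bns} completes the proof.
\end{proof}

\section{Mixing implies long messages}\label{sec:lower}

We use the following distribution on cosets. Let $z$ consist of independent uniform elements $x,y\in G$ and $h_{j,i}\in A$, for $j\in[k]$ and $i\in[r]$. It determines a valid description, with $u=xy$ and the $R$ generators $xh_{j,i}x^{-1}$. We call the resulting coset $C(z)$. For $S=(i_1,\dots,i_k)\in[r]^k$ put
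\[
v_S(z)=x\,h_{1,i_1}\cdots h_{k,i_k}\,y\ \in\ C(z).
\]
There are $D$ such elements, and each is uniform in $G$. Since $C(z)\subseteq xAy$ and $|G|\ge q^{2k+1}$,
\begin{equation}\label{eq:rare}
\Pr_{g\in G}[g\in C(z)]\le1/q,\qquad\Pr_{z,z'}[C(z)\cap C(z')\ne\emptyset]\le1/q.
\end{equation}

\subsection{Security against quantum storage}

\begin{lemma}[Matrix Chernoff bound for cosets]\label{lem:chernoff}
Let $d\le2^\kappa$. For each $S\in[r]^k$, let $H_S$ map $G$ to Hermitian $d\times d$ matrices, with $\|H_S(v)\|\le1$ and $\E_vH_S(v)=0$. Then
\[
\E_z\lambda_{\max}\Big(\frac1D\sum_SH_S(v_S(z))\Big)\le6n^{-5/2}.
\]
\end{lemma}

\begin{proof}
Put $\ell=\ln(2dD)$, $\theta=\sqrt{\ell/D}$ and $T=e^{2\ell}$. By~\eqref{eq:params},
\[
1\le\ell\le(\kappa+1+7\log n)\ln2\le\frac{n\ln2}{36k2^k}.
\]
Hence $\theta\le n^{-5/2}$ and $\eta\le e^{-9k\ell}$.

Fix $t\in\mathbb R$ and let $X_S=\exp\big((1+it)\theta H_S(v_S)/2\big)$. Order $[r]^k$ lexicographically. For an interval $I$, let $X_I$ be the product of the $X_S$, $S\in I$, in increasing order. Call $I$ \emph{bad} if $\|X_I\|_2>T$. We show that bad intervals are rare.

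\emph{Splitting the predecessors.} The predecessors of $S=(i_1,\dots,i_k)$ form $k$ consecutive, possibly empty, intervals
\[
I(S,j)=\{S':i_1'=i_1,\ \dots,\ i_{j-1}'=i_{j-1},\ i_j'<i_j\},\qquad j=1,\dots,k.
\]
For $S'\in I(S,j)$, the element $v_{S'}$ does not depend on $h_{j,i_j}$. Let $w_{S,j}$ indicate that no subinterval of $I(S,j)$ is bad, and let $w_S=\prod_jw_{S,j}$. If $S^+$ is the successor of $S$, then each $I(S,j)$ lies inside some $I(S^+,j')$. Hence $w_{S^+}\le w_S$.

\emph{One step.} Fix $S_0\le S$. Write $Y=X_{[S_0,S)}=Y_1\cdots Y_k$, where $Y_j$ is the product over $[S_0,S)\cap I(S,j)$. Decompose
\[
X_SX_S^\dagger=e^{\theta H_S(v_S)}=P+\Delta(v_S),\qquad P=\E_ve^{\theta H_S(v)}.
\]
The inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives $P\preceq e^{\theta^2}I$. The entries of $\Delta$ have mean zero and modulus at most $3$. Thus
\[
\|YX_S\|_2^2\le e^{\theta^2}\|Y\|_2^2+\Tr\big(Y_1\cdots Y_k\,\Delta(v_S)\,Y_k^\dagger\cdots Y_1^\dagger\big).
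\]
Multiply by $w_S$ and expand the trace into $d^{2k+1}$ terms. Each term is an entry of $\Delta(v_S)$ times $k$ factors. The $j$th factor is the product of $w_{S,j}$, an entry of $Y_j$ and an entry of $Y_j^\dagger$. It has modulus at most $T^2$ and does not depend on $h_{j,i_j}$.

Condition on the $h_{j,i}$ with $i\ne i_j$, and apply Theorem~\ref{thm:mixing} to the real and imaginary parts of the entry of $\Delta$. The expectation of the trace term is at most
\[
6\eta\,d^{2k+1}T^{2k}\le\eta\,e^{(6k+3)\ell}/D\le1/D.
\]
We have shown that
\[
\E\,w_S\|X_{[S_0,S]}\|_2^2\le e^{\theta^2}\,\E\,w_S\|X_{[S_0,S)}\|_2^2+1/D.
\]

\emph{Conclusion.} The empty product has squared norm $d$, and $w_S$ is nonincreasing. By induction on $S$,
\[
\E\,w_S\|X_{[S_0,S]}\|_2^2\le(d+1)e^{\theta^2D}\le2de^\ell.
\]
If a bad interval exists, take one, $[S_0,S]$, with $S$ minimal. Then $w_S=1$. By Markov's inequality and a union bound, a bad interval exists with probability at most $D^2\cdot2de^\ell/T^2\le1/D$. The full product always satisfies $\|X_{[r]^k}\|_2\le\sqrt d\,e^{D/2}$, so
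\[
\E_z\ln\|X_{[r]^k}\|_2\le2\ell+\frac{\ln d+D}{2D}\le3\ell.
\]
This holds for every $t$. Fact~\ref{fact:gt} now gives $\frac\theta2\E_z\lambda_{\max}\big(\sum_SH_S(v_S)\big)\le3\ell$. So the expectation in the lemma is at most $6\ell/(\theta D)=6\theta$.
\end{proof}

\begin{theorem}\label{thm:storage}
Let $z\mapsto\rho_z$ be any assignment of states on a space of dimension at most $2^\kappa$. Put $\rho=\E_z\rho_z$ and $\rho_{S,v}=\E[\rho_z\mid v_S(z)=v]$. Then
\[
\E_{S\in[r]^k}\ \E_{v\in G}\|\rho_{S,v}-\rho\|_1\le12n^{-5/2}.
\]
\end{theorem}

\begin{proof}
Let $O_S(v)$ be the matrix sign of $\rho_{S,v}-\rho$, and let $H_S(v)=\frac12\big(O_S(v)-\E_{v'}O_S(v')\big)$. Since $\E_vH_S(v)=0$ and $\E_v\rho_{S,v}=\rho$,
\[
\E_z\Tr\big(\rho_zH_S(v_S)\big)=\E_v\Tr\big((\rho_{S,v}-\rho)H_S(v)\big)=\tfrac12\E_v\|\rho_{S,v}-\rho\|_1.
\]
Average over $S$ and apply Lemma~\ref{lem:chernoff}.
\end{proof}

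\begin{corollary}\label{cor:onewaylower}
$Q^{\to}(\CM)>\kappa$.
\end{corollary}

\begin{proof}
Suppose that Alice sends at most $\kappa$ qubits. Apply Theorem~\ref{thm:storage} to her message, for each value of the shared randomness. Bob's acceptance probability then changes by $o(1)$ when his input $v_S(z)$, for a random $S$, is replaced by an independent uniform element of $G$. The correct answer is always $1$ in the first case. By~\eqref{eq:rare} it is almost always $0$ in the second, a contradiction.
\end{proof}

\subsection{From storage to interaction}

\begin{theorem}\label{thm:twoway}
$Q(\CI)>\kappa$.
\end{theorem}

\begin{proof}
Consider a protocol that exchanges $c\le\kappa$ qubits, and fix its shared randomness. We may assume that the qubits are sent one at a time, that each player applies unitaries controlled on a read-only input register, and that Bob measures at the end. We give the players $z$ and $z'$, from which they compute their descriptions.

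Fix $S$ and $v$. Let $\xi_0$ be the uniform superposition over all $z$, and $\xi_1$ the uniform superposition over those with $v_S(z)=v$. Let $\Psi_t^{ij}$ be the global state after $t$ messages when the input registers start in $\xi_i\otimes\xi_j$.

\emph{Conditioning one input is invisible to the other player.} Let $\rho_z$ be the state of all of Bob's registers after $t$ messages, when the input registers start in $\ket z\otimes\xi_0$. His state in $\Psi_t^{00}$ is $\rho=\E_z\rho_z$, and his state in $\Psi_t^{10}$ is $\rho_{S,v}$. The initial state is a product, and each message at most doubles the Schmidt rank. So $\rho$ has rank at most $2^c$, and its support contains that of every $\rho_z$. Theorem~\ref{thm:storage} therefore applies. The same holds with the players exchanged.

By Fact~\ref{fact:uhlmann}, there are unitaries $U_t$ on Alice's registers and $V_t$ on Bob's registers at time $t$, depending on $(S,v)$, such that the errors
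\[
a_t=\|\Psi_t^{10}-U_t\Psi_t^{00}\|,\qquad b_t=\|\Psi_t^{01}-V_t\Psi_t^{00}\|
\]
satisfy $\E_{S,v}a_t\le4n^{-5/4}$ and $\E_{S,v}b_t\le4n^{-5/4}$. At time $0$ we take unitaries that map $\xi_0$ to $\xi_1$, so $a_0=b_0=0$.

\emph{Cut and paste.} Let $\delta_t=\|\Psi_t^{11}-U_tV_t\Psi_t^{00}\|$, so $\delta_0=0$. Suppose that in step $t$ Alice applies a unitary $W$ and sends a qubit. Then $V_{t-1}$ commutes with both $W$ and $U_t$. Writing each error above the corresponding step, we have
\begin{align*}
\Psi_t^{11}&\overset{\delta_{t-1}}{\approx}V_{t-1}WU_{t-1}\Psi_{t-1}^{00}\overset{a_{t-1}}{\approx}V_{t-1}\Psi_t^{10}\overset{a_t}{\approx}V_{t-1}U_t\Psi_t^{00}\\
&\ =\ U_tWV_{t-1}\Psi_{t-1}^{00}\overset{b_{t-1}}{\approx}U_t\Psi_t^{01}\overset{b_t}{\approx}U_tV_t\Psi_t^{00}.
\end{align*}
Thus $\delta_t\le\delta_{t-1}+a_{t-1}+a_t+b_{t-1}+b_t$. The same bound holds when Bob sends the qubit. Summing over $t$,
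\[
\E_{S,v}\|\Psi_c^{11}-U_c\Psi_c^{01}\|\le\E_{S,v}[\delta_c+b_c]\le(4c+1)\cdot4n^{-5/4}=o(1).
\]
The unitary $U_c$ does not affect Bob's measurement. So, averaged over $(S,v)$, his acceptance probabilities on $\Psi_c^{11}$ and $\Psi_c^{01}$ differ by $o(1)$. This remains true after averaging over the shared randomness.

Because the input registers are read-only, these are the acceptance probabilities on the corresponding distributions of classical inputs. In the first distribution both cosets contain $v$, so a correct protocol accepts with probability at least $2/3$. In the second, averaging over $v$ makes $z$ and $z'$ independent and uniform. By~\eqref{eq:rare}, a correct protocol then accepts with probability at most $1/3+1/q$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Results~\ref{res:main} and~\ref{res:oneway}]
The upper bounds are Theorem~\ref{thm:smp} and Corollary~\ref{cor:oneway}. The lower bounds are Theorem~\ref{thm:twoway} and Corollary~\ref{cor:onewaylower}. It remains to choose $k$. By~\eqref{eq:params},
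\[
N/\kappa=O(kR\cdot2^{7k}).
\]
For $0<\varepsilon<1$ take $k=\lfloor(\varepsilon/8)\log n\rfloor$. Then $r=2^{O(1/\varepsilon)}$ and $R=O(\log n)$. Also $N/\kappa=O(n^{7\varepsilon/8}\log^2n)=o(N^\varepsilon)$, as required. Taking $k=\lceil\log n/\log\log n\rceil$ instead gives $R=O(\log^7n)$ and $N/\kappa=n^{O(1/\log\log n)}$.
\end{proof}

\section{Applications of our results}

Throughout this section we fix $0<\varepsilon<1$ and take $k=\lfloor(\varepsilon/8)\log n\rfloor$ with $n$ large. Thus $R=O(\log N)$ and $N^{1-\varepsilon}=o(\kappa)$.

\subsection{Holevo information and private learning}

Let $\U=\{\rho_C\}$ be the class of states from Lemma~\ref{lem:states}, with measurements $\{E_g:g\in G\}$. An example is a pair $(E_g,\Tr(E_g\rho_C))$, with $g$ drawn from an unknown distribution. A $\PAC$ learner must output, with probability at least $9/10$, a hypothesis that is within $1/5$ of the label on at least $9/10$ of the distribution. The hypothesis may be any real-valued function.

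\begin{theorem}
The class $\U$ has at most $2^N$ states, and every ensemble over it has Holevo information at most $R+1$. It can be learned online with at most $R+1$ mistakes. Every purely private $\PAC$ learner for it needs at least $N^{1-\varepsilon}$ examples.
\end{theorem}

\begin{proof}
The Holevo information of an ensemble is at most the average relative entropy of its members to any fixed state. Since $\rho_C\preceq2^{R+1}\sigma$, it is at most $R+1$.

The labels are $1$ on $C$ and $1/2$ elsewhere. After rounding hypotheses at $3/4$, the task is to learn the set $C$. The online learner predicts with the smallest coset containing the positive examples seen so far, starting from the empty set. This set stays inside $C$, and its size at least doubles with each mistake after the first. As $|C|\le2^R$, there are at most $R+1$ mistakes.

For the lower bound we use the argument that relates privacy to representation dimension and communication~\cite{BNS13,FX15}. Given $z$, let the target be $C(z)$. Draw $g$ as a random $v_S(z)$ with probability $1/2$, and uniformly from $G$ otherwise. Call a Boolean hypothesis $h$ \emph{good for $z$} if its error is at most $1/10$. By~\eqref{eq:rare}, a good $h$ satisfies
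\[
\E_Sh(v_S(z))-\E_{g\in G}h(g)\ge3/5-1/q.
\]
Suppose that a purely private learner uses $s$ examples. Any two datasets differ in at most $s$ places. So on one fixed dataset the learner outputs a hypothesis good for $z$ with probability at least $0.9e^{-s}$, for every $z$. Run it $\lceil3e^s\rceil$ times on this dataset. By averaging, some resulting list contains a good hypothesis for at least $9/10$ of all $z$.

Add the zero function to this list. Let $\rho_z$ be the classical state that names a hypothesis good for $z$ if there is one, and the zero function otherwise. Evaluating the named hypothesis distinguishes $v_S(z)$ from an independent uniform element with advantage above $1/2$. By Theorem~\ref{thm:storage}, $\lceil3e^s\rceil+1>2^\kappa$. Hence $s=\Omega(\kappa)$.
\end{proof}

\subsection{Extractors and quantum side information}

View $z$ as a uniform source over a set $\mathcal Z$, where $\log|\mathcal Z|\le N$. Consider the map $\mathsf{Ext}(z,S)=v_S(z)$, whose seed $S$ has $O(\log N)$ bits. Recall that the conditional min-entropy of $z$ is the negative logarithm of the best probability of guessing $z$ from the side information.

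\begin{corollary}
Given the seed and any side information of at most $N^{1-\varepsilon}$ qubits, the output of $\mathsf{Ext}$ is within trace distance $o(1)$ of uniform. Yet there is quantum side information that leaves $z$ with conditional min-entropy at least $\log|\mathcal Z|-O(\log N)$, and given which the output is at trace distance at least $1/2-o(1)$ from uniform.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:storage}. For the second, take the side information $\rho_{C(z)}$. Since $\rho_{C(z)}\preceq2^{R+1}\sigma$, any measurement guesses $z$ with probability at most $2^{R+1}/|\mathcal Z|$. Given an element $g$, measure $E_g$. By Lemma~\ref{lem:states}, this always accepts when $g=v_S(z)$. By~\eqref{eq:rare}, it accepts with probability at most $1/2+1/q$ when $g$ is uniform and independent.
\end{proof}

\end{document}
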